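\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hypertexnames=false,hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{maintheorem}{Main Theorem}
\theoremstyle{remark}
\newtheorem{example}[lemma]{Example}
\newtheorem*{introremark}{Remark}
\newtheorem*{introdefinition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\D}{\mathcal D}
\newcommand{\1}{\mathbf 1}
\newcommand{\dd}{\mathrm d}

\title{\textbf{A short proof of the noncommutative Kalman condition\\
for backward stochastic heat systems\\ with constant couplings}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fadili proved that a backward stochastic heat system with constant coupling
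matrices, a single diffusion constant and a localized drift control is null
controllable exactly when a word-rank condition holds, with cost at most
\(Ce^{C/T}\) for \(T\le1\). We give a short proof of this theorem, including
the cost bound. An explicit formula turns null controls of the deterministic
scalar heat equation into a null control of the system. It consists of one
convolution, one differential operator, and multiplication by a stochastic
matrix flow. No Gramian estimate and no spectral iteration for the system
are needed.
\end{abstract}

\textbf{Keywords.} Backward stochastic heat system; null controllability;
word-rank condition; fictitious control; Silverman--Meadows condition.

\textbf{MSC 2020.} 93B05, 93E20, 60H15, 35K05.

\section*{Introduction}

When a parabolic system has fewer controls than equations, the remaining
components must be steered through the couplings. A backward stochastic
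system has two coupling matrices, one acting on the state and one on the
martingale integrand, and they need not commute. In finite dimension the
resulting rank condition involves all words in these matrices. It goes back
to Peng~\cite{Peng}; see also~\cite{LuZhang}.

Fadili~\cite{Fadili} showed that this condition characterizes null
controllability of backward stochastic heat systems with constant couplings
and scalar diffusion. His proof, the only one we know, carries out the
Lebeau--Robbiano construction~\cite{LR} for the stochastic system itself.
It passes through a polynomial lower bound for a stochastic Gramian,
low-frequency observability with random data, partial spectral controls,
dissipation for the backward equation, and an infinite concatenation of
adapted controls.

For deterministic systems there is another route, the fictitious control
method. One first controls every equation, and then removes the superfluous
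controls by differentiation~\cite{GBPG,CoronLissy,DuprezLissy}; a dual
version is developed in~\cite{LissyZuazua}. For time-dependent matrices the
relevant hypothesis is that of Silverman and Meadows~\cite{SM}, whose
sufficiency for parabolic systems with scalar diffusion was proved
in~\cite{ABDG}. Time-dependent diffusion matrices are treated
in~\cite{ALL} under a uniform spectral version of that hypothesis.

We show that the stochastic problem can be brought onto this route. The
initial value of the backward equation is deterministic, and it is given by
an expectation involving a matrix flow \(\Phi(t)\). For controls
\(v=B^*\Phi^*g\) with \(g\) deterministic, the problem becomes that of
\(n\) uncoupled heat equations with the control matrix
\(R(t)=\E[\Phi(t)BB^*\Phi(t)^*]\). This matrix may be singular for every
\(t\). Under the word condition, however, the columns of
\(R,R',R'',\dots\) span \(\R^n\) near \(t=0\), and integration by parts
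replaces \(R\) by any of its derivatives. Drift letters and noise letters
are thus handled by the same operation. The dependence on \(T\) comes from
the scalar equation and parabolic scaling.

The theorem belongs to~\cite{Fadili}. So do the use of \(\Phi\) and of the
analytic matrix \(R\) in this problem, and the invariant-subspace arguments
that we reprove in Lemma~\ref{lem:jets} and Section~2.2. The right inverse
built from the derivatives of \(R\) is modelled on the finite-dimensional
construction in~\cite[proof of Theorem~1.18]{Coron}. Smoothing by a truncated
fundamental solution is a classical device~\cite[Section~4.4]{Hormander}.
What is new is the passage from the word condition to the scalar equation
through the derivatives of \(R\), and the control formula that results.

\subsection*{Setting and statement of the main theorem}

Fix a bounded connected open set \(\D\subset\R^N\) of class \(C^2\), a
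nonempty open set \(G\subset\D\), and \(T>0\). Write \(Q=(0,T)\times\D\) and
\(\Sigma=(0,T)\times\partial\D\). Let \(W\) be a real Brownian motion with
augmented natural filtration \(\F=(\mathcal F_t)\). The symbols
\(L^2_{\mathcal F_T}\) and \(L^2_\F\) refer to square-integrable
\(\mathcal F_T\)-measurable variables and to square-integrable progressively
measurable processes. Given \(d>0\) and constant matrices
\(A_1,A_2\in\R^{n\times n}\), \(B\in\R^{n\times m}\), the system is
\begin{equation}
\begin{cases}
\dd y=\bigl[-d\Delta y+A_1y+A_2Y+B\1_Gv\bigr]\dd t+Y\,\dd W_t
&\text{in }Q,\\
y=0&\text{on }\Sigma,\\
y(T)=y_T&\text{in }\D.
\end{cases}
\tag{I.1}
\end{equation}
The Dirichlet heat semigroup \(e^{td\Delta}\) acts componentwise. Functions
are extended by zero, and \(\|\cdot\|\) is the \(L^2\) norm in space or in
space--time, according to its argument. Constants \(C\) depend only on
\(\D,G,d,A_1,A_2,B\).

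\begin{introremark}
\textbf{Geometric input.}
Fix an open ball \(G_0\) with \(\overline{G_0}\subset G\). We use one
controllability result, the classical one for the scalar heat
equation~\cite{LR,FI,FCZ}. For \(0<\sigma\le1\) and \(f\in L^2(\D)\), there
is \(u_0\in L^2((0,\sigma)\times G_0)\) with
\begin{equation}
\int_0^\sigma e^{td\Delta}u_0(t)\,\dd t=e^{\sigma d\Delta}f,
\qquad \|u_0\|\le e^{C/\sigma}\|f\|.
\tag{I.2}
\end{equation}
In other words, \(-u_0(\sigma-t)\) steers \(f\) to zero. Section~1.5 recalls
the short derivation of (I.2) from the spectral inequality, so our proof
needs no stronger geometric input than that of~\cite{Fadili}.
\end{introremark}

\begin{introdefinition}
We call (I.1) null controllable at time \(T\) when each
\(y_T\in L^2_{\mathcal F_T}(\Omega;L^2(\D)^n)\) admits a control
\(v\in L^2_\F(0,T;L^2(G)^m)\) for which \(y(0)=0\) almost surely.
\end{introdefinition}

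A word is a finite product of factors \(A_1,A_2\), the empty product being
\(I_n\). Let \(\mathcal R(A_1,A_2,B)\) be the span of the columns of all
matrices \(wB\), where \(w\) is a word. It is the smallest subspace of
\(\R^n\) that contains the columns of \(B\) and is invariant under \(A_1\)
and \(A_2\).

\begin{maintheorem}[Fadili~\cite{Fadili}]
Let \(T>0\). Null controllability of \textup{(I.1)} at time \(T\) is
equivalent to
\begin{equation}
\mathcal R(A_1,A_2,B)=\R^n.
\tag{I.3}
\end{equation}
Under this condition, every \(y_T\) has a null control satisfying
\begin{equation}
\E\int_0^T\|v(t)\|^2\,\dd t\le C_T\,\E\|y_T\|^2,
\tag{I.4}
\end{equation}
where \(C_T\) is independent of \(y_T\), and \(C_T\le Ce^{C/T}\) for
\(0<T\le1\).
\end{maintheorem}

Section~1 contains the tools, and Section~2 proves the theorem. The control
is given by formula (2.2). Section~3 works out the construction for a drift
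coupling, a martingale coupling and a mixed word.

\section{Well-posedness and tools}

We need a formula for \(y(0)\), a consequence of (I.3) for the derivatives
of one matrix function, and two elementary facts about source terms in the
heat equation.

\subsection{Well-posedness and the initial value}

For \(y_T\) and \(v\) as in the definition, standard
theory~\cite{TangZhang,LuZhang} gives a unique adapted variational solution
\((y,Y)\) of (I.1). The process \(y\) is continuous in \(L^2(\D)^n\), and
\(\E\sup_t\|y(t)\|^2+\E\int_0^T\|Y(t)\|^2\dd t<\infty\). The value \(y(0)\)
is deterministic because \(\mathcal F_0\) is trivial.

Let \(\Phi\) solve the linear matrix equation
\begin{equation}
\dd\Phi=-\Phi A_1\,\dd t-\Phi A_2\,\dd W_t,\qquad\Phi(0)=I_n.
\tag{1.1}
\end{equation}
Its supremum over any bounded interval has finite moments of all orders. For
\(f\in L^2(Q)^n\), put
\[
Jf=\int_0^Te^{td\Delta}f(t)\,\dd t.
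\]

\begin{lemma}[Initial value]
The solution of \textup{(I.1)} satisfies
\begin{equation}
y(0)=e^{Td\Delta}\,\E[\Phi(T)y_T]-J\bigl(\E[\Phi B\1_Gv]\bigr).
\tag{1.2}
\end{equation}
\end{lemma}

\begin{proof}
Let \(\phi\) be a Dirichlet eigenfunction, with \(-d\Delta\phi=\mu\phi\).
Denote by \(y_\phi,Y_\phi,v_\phi\) the integrals of \(y,Y,\1_Gv\) against
\(\phi\). By (I.1), (1.1) and It\^o's product rule,
\[
\dd\bigl(e^{-\mu t}\Phi y_\phi\bigr)
=e^{-\mu t}\Phi Bv_\phi\,\dd t
+e^{-\mu t}\Phi(Y_\phi-A_2y_\phi)\,\dd W_t.
\]
The stochastic integral is a martingale, since the square root of its
quadratic variation is at most
\(\sup_{t\le T}|\Phi|\cdot\|Y_\phi-A_2y_\phi\|_{L^2(0,T)}\), which is
integrable by Cauchy--Schwarz. Integrating over \((0,T)\) and taking
expectations gives (1.2) tested against \(\phi\). The eigenfunctions are
complete, so (1.2) follows.
\end{proof}

\subsection{The second-moment matrix and the word condition}

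Define the symmetric matrix
\[
R(t)=\E\bigl[\Phi(t)BB^*\Phi(t)^*\bigr].
\]
By It\^o's formula, the moments \(\E[\Phi_{ij}\Phi_{kl}]\) solve a linear
differential system with constant coefficients. Hence \(R\) is the
restriction of an entire function.

\begin{lemma}[Derivatives of \(R\)]\label{lem:jets}
Assume \textup{(I.3)}. There are an integer \(\ell\ge0\), a time
\(T_0\in(0,1]\), and matrices
\(M_0,\dots,M_\ell\in C^\infty([0,T_0];\R^{n\times n})\), all depending only
on \(A_1,A_2,B\), such that
\begin{equation}
\sum_{k=0}^\ell R^{(k)}(t)M_k(t)=I_n,\qquad0\le t\le T_0.
\tag{1.3}
\end{equation}
\end{lemma}

\begin{proof}
Suppose that \(R^{(k)}(0)\xi=0\) for all \(k\ge0\). By analyticity,
\(\E|\xi^*\Phi(t)B|^2=\xi^*R(t)\xi=0\) for all \(t\ge0\). Since \(\Phi\) is
continuous, the subspace
\[
V=\{a\in\R^n:\ \text{almost surely, }\xi^*\Phi(t)a=0\text{ for all }t\ge0\}
\]
contains the columns of \(B\). For \(a\in V\), equation (1.1) gives
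\[
\int_0^t\xi^*\Phi A_1a\,\dd s+\int_0^t\xi^*\Phi A_2a\,\dd W_s=0,
\qquad t\ge0.
\]
Taking the quadratic variation shows that \(A_2a\in V\). The first integral
then vanishes too, so \(A_1a\in V\). Thus \(V=\R^n\) by (I.3), and setting
\(t=0\) gives \(\xi=0\).

The kernels of the matrices \(R^{(k)}(0)\) therefore have trivial
intersection. By finite dimensionality, this is already true of those with
\(k\le\ell\), for some \(\ell\). The matrix
\(H(t)=\sum_{k\le\ell}R^{(k)}(t)^2\) is then positive definite at \(t=0\),
hence on some interval \([0,T_0]\). Take \(M_k=R^{(k)}H^{-1}\).
\end{proof}

\subsection{Integration by parts}

Let \(P=-\partial_t-d\Delta\). For a smooth matrix \(M\) depending only on
\(t\), we have
\begin{equation}
P(M\psi)=MP\psi-M'\psi.
\tag{1.4}
\end{equation}

\begin{lemma}\label{lem:parts}
If \(\psi\in L^2(Q)^n\) has compact support in \(Q\) and
\(P\psi\in L^2(Q)^n\), then \(J(P\psi)=0\). Consequently,
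\begin{equation}
J(RP^k\psi)=J(R^{(k)}\psi),\qquad\psi\in C_c^\infty(Q)^n,\quad k\ge0.
\tag{1.5}
\end{equation}
\end{lemma}

\begin{proof}
With \(\phi,\mu\) as above, the integral of \(J(P\psi)\) against \(\phi\) is
\(\int_Q(P\psi)\,e^{-\mu t}\phi\). It vanishes because \(e^{-\mu t}\phi\) is
smooth in \(Q\) and is annihilated by \(\partial_t-d\Delta\), the transpose
of \(P\). By (1.4), it follows that \(J(MP\psi)=J(M'\psi)\) for every test
function \(\psi\). Applying this \(k\) times gives (1.5).
\end{proof}

\subsection{Smoothing a control}

\begin{lemma}\label{lem:smooth}
Let \(0<\sigma\le\min\{1,T/3\}\) and
\(u\in L^2((\sigma,2\sigma)\times G_0)^n\). There is
\(\tilde u\in C_c^\infty((0,3\sigma)\times G)^n\) such that
\begin{equation}
J\tilde u=Ju,\qquad
\|P^j\tilde u\|\le C_j\sigma^{-j}\|u\|\quad(j\ge0),
\tag{1.6}
\end{equation}
with \(C_j\) independent of \(\sigma\), \(T\) and \(u\).
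\end{lemma}

\begin{proof}
The time-reversed heat kernel
\[
\Gamma(t,x)=\1_{\{t<0\}}(4\pi d|t|)^{-N/2}e^{-|x|^2/(4d|t|)}
\]
is locally integrable, is smooth away from the origin of \(\R^{1+N}\), and
satisfies \(P\Gamma=\delta\). Choose a smooth function \(\chi\), equal to
\(1\) near the origin, with compact support in
\(\{|t|<1,\ |x|<\operatorname{dist}(G_0,\R^N\setminus G)\}\). Put
\(\chi_\sigma(t,x)=\chi(t/\sigma,x/\sqrt\sigma)\) and
\[
K_\sigma=\delta-P(\chi_\sigma\Gamma)=P\bigl((1-\chi_\sigma)\Gamma\bigr).
\]
The first expression shows that \(K_\sigma\) is supported in
\(\operatorname{supp}\chi_\sigma\), and the second that it is smooth.

Set \(\tilde u=K_\sigma*u\) and \(\psi=(\chi_\sigma\Gamma)*u\), with
convolution in \((t,x)\). Both belong to \(L^2\) and have compact support in
\((0,3\sigma)\times G\), and \(\tilde u\) is smooth. Since
\(u-\tilde u=P\psi\), Lemma~\ref{lem:parts} gives \(J\tilde u=Ju\).
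Finally, the homogeneity of \(\Gamma\) gives
\(K_\sigma(t,x)=\sigma^{-1-N/2}K_1(t/\sigma,x/\sqrt\sigma)\). Hence
\(\|P^jK_\sigma\|_{L^1}=\sigma^{-j}\|P^jK_1\|_{L^1}\), and Young's
convolution inequality yields the bounds.
\end{proof}

\subsection{The scalar input}

A reader who accepts (I.2) may skip this subsection, in which we recall
Miller's argument~\cite{Miller}. The spectral inequality provides
\(\kappa\ge1\) such that
\(\|\varphi\|^2\le\kappa e^{\kappa\sqrt\Lambda}\|\varphi\|_{L^2(G_0)}^2\)
whenever \(\varphi\) is a sum of Dirichlet eigenfunctions of \(-d\Delta\)
with eigenvalues at most \(\Lambda\). See~\cite{JL}, and~\cite{AEWZ} for a
class of domains containing all bounded \(C^2\) domains.

Let \(h(t)=e^{td\Delta}h_0\) with \(h_0\in L^2(\D)\), and let \(0<s\le1\).
For \(3s/2<t<2s\), the part of \(h(t)\) with eigenvalues above \(\Lambda\)
has squared norm at most \(e^{-\Lambda s}\|h(s)\|^2\). Applying the spectral
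inequality to the other part gives
\[
\|h(2s)\|^2\le\|h(t)\|^2\le3\kappa e^{\kappa\sqrt\Lambda}
\Bigl(\|h(t)\|_{L^2(G_0)}^2+e^{-\Lambda s}\|h(s)\|^2\Bigr).
\]
Average over \(t\) and take \(\Lambda=\beta^2/s^2\), where \(\beta>0\) is
fixed with \(\beta^2\ge2\kappa(6+\beta)\). Since
\((6\kappa/s)e^{\kappa\beta/s}\le e^{\beta^2/(2s)}\), we obtain
\[
e^{-\beta^2/(2s)}\|h(2s)\|^2-e^{-\beta^2/s}\|h(s)\|^2
\le\int_s^{2s}\|h(t)\|_{L^2(G_0)}^2\,\dd t.
\]
Summing over \(s=\sigma/2,\sigma/4,\dots\) yields
\(\|h(\sigma)\|\le e^{\beta^2/(2\sigma)}\|h\|_{L^2((0,\sigma)\times G_0)}\).
Thus \(h|_{(0,\sigma)\times G_0}\mapsto\langle f,h(\sigma)\rangle\) is a
well-defined linear functional of norm at most
\(e^{\beta^2/(2\sigma)}\|f\|\). Its Riesz representative \(u_0\) satisfies
(I.2).

\section{Proof of the main theorem}

\subsection{Sufficiency of the word-rank condition}

Assume (I.3), and take \(\ell,T_0,M_k\) from Lemma~\ref{lem:jets}. Put
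\[
\sigma=\tfrac13\min\{T,T_0\},\qquad\eta=\E[\Phi(T)y_T].
\]
Apply (I.2) to each component of \(e^{(T-2\sigma)d\Delta}\eta\), and set
\(u(t)=u_0(t-\sigma)\). Then \(u\in L^2((\sigma,2\sigma)\times G_0)^n\) and
\begin{equation}
Ju=e^{Td\Delta}\eta,\qquad\|u\|\le e^{C/\sigma}\|\eta\|.
\tag{2.1}
\end{equation}
With \(\tilde u=K_\sigma*u\) as in Lemma~\ref{lem:smooth}, define
\begin{equation}
g=\sum_{k=0}^\ell P^k(M_k\tilde u),\qquad
v(t,x)=B^*\Phi(t)^*g(t,x).
\tag{2.2}
\end{equation}
The function \(g\) is deterministic and belongs to
\(C_c^\infty((0,3\sigma)\times G)^n\). Hence \(v\) is an admissible control,
and \(\E[\Phi B\1_Gv]=Rg\). By (1.5), (1.3), (1.6) and (2.1), in this order,
\[
J(Rg)=\sum_{k=0}^\ell J\bigl(R^{(k)}M_k\tilde u\bigr)
=J\tilde u=Ju=e^{Td\Delta}\eta.
\]
Formula (1.2) now gives \(y(0)=0\).

To estimate the cost, expand \(g\) by (1.4). The derivatives of the \(M_k\)
are bounded on \([0,T_0]\), so (1.6) gives
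\(\|g\|\le C\sigma^{-\ell}\|u\|\). Since \(R\) is also bounded there, (2.1)
and Cauchy--Schwarz give
\[
\E\int_0^T\|v(t)\|^2\,\dd t=\int_Qg^*Rg\,\dd x\,\dd t
\le C\sigma^{-2\ell}e^{C/\sigma}\,\E|\Phi(T)|^2\;\E\|y_T\|^2.
\]
This is (I.4). If \(T\le1\), then \(\E|\Phi(T)|^2\le C\) and
\(\sigma\ge T_0T/3\). As \(\sigma^{-2\ell}\le e^{2\ell/\sigma}\), we obtain
\(C_T\le Ce^{C/T}\).

\subsection{Necessity of the word-rank condition}

Suppose that a unit vector \(\xi\) is orthogonal to
\(\mathcal R(A_1,A_2,B)\). The linear span of the words contains \(I_n\) and
is stable under right multiplication by \(A_1\) and \(A_2\). Equation (1.1)
can therefore be solved within this span, and by uniqueness \(\Phi\) takes
its values there. Hence \(\xi^*\Phi(t)B=0\).

Taking expectations in (1.1) gives \(\E\Phi(T)=e^{-TA_1}\). Choose
\(y_T=\phi\,e^{TA_1}\xi\), where \(\phi\) is a Dirichlet eigenfunction with
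\(-d\Delta\phi=\mu\phi\). For every control \(v\), formula (1.2) gives
\[
\xi^*y(0)=e^{-\mu T}\phi\ne0.
\]
Thus (I.1) is not null controllable, and the theorem is proved.\qed

\section{Examples and explicit controls}

Any smooth matrices satisfying (1.3) may be used in (2.2). We find such
matrices for the three kinds of coupling discussed
in~\cite[Section~3]{Fadili}. In each case \(m=1\) and \(B=e_1\).

\begin{example}[Drift coupling]
Take \(n=2\), \(A_1=a\,e_2e_1^*\) with \(a\ne0\), and \(A_2=0\). Then
\(\Phi(t)B=(1,-at)^*\), so
\[
R(t)=\begin{pmatrix}1&-at\\-at&a^2t^2\end{pmatrix},\qquad
R'(t)=\begin{pmatrix}0&-a\\-a&2a^2t\end{pmatrix}.
\]
Here \(R\) is always singular and \(R'\) is always invertible. We may take
\(M_0=0\) and \(M_1=(R')^{-1}\).
\end{example}

\begin{example}[Martingale coupling]
Take \(n=2\), \(A_1=0\), and \(A_2=a\,e_2e_1^*\) with \(a\ne0\). Then
\(\Phi(t)B=(1,-aW_t)^*\) and \(R(t)=\operatorname{diag}(1,a^2t)\). With
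\(M_0=\operatorname{diag}(1,0)\) and
\(M_1=\operatorname{diag}(0,a^{-2})\), the control is
\[
v=\tilde u_1-a^{-1}W_t\,P\tilde u_2.
\]
\end{example}

\begin{example}[A mixed word]
Take \(n=3\), \(A_1=e_3e_2^*\) and \(A_2=e_2e_1^*\). The direction \(e_3\)
is reached from \(B\) only by the word \(A_1A_2\). We have
\(\Phi(t)B=(1,-W_t,\int_0^ts\,\dd W_s)^*\), and
\[
R(t)=\begin{pmatrix}1&0&0\\0&t&-t^2/2\\0&-t^2/2&t^3/3\end{pmatrix}.
\]
Identity (1.3) holds with \(\ell=2\) and
\[
M_0=e_1e_1^*,\qquad M_1=0,\qquad
M_2=-\begin{pmatrix}0&0&0\\0&2t&1\\0&1&0\end{pmatrix}.
\]
\end{example}

\section*{Conclusion and perspectives}

For constant couplings and a single diffusion constant, the word-rank
theorem and its cost bound follow from the scalar heat equation and the
matrix identity (1.3). The proof also shows that the control can be taken to
be the matrix \(B^*\Phi(t)^*\), which does not depend on the datum, applied
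to a deterministic smooth function with compact support in
\((0,T)\times G\).

Two features of (I.1) limit the method. Lemma~\ref{lem:smooth} uses the
Gaussian kernel, so a scalar operator other than the Laplacian would call
for another smoothing argument. Formula (1.2) uses that the diffusion
commutes with \(\Phi\), so the question on nonscalar diffusion matrices
raised in~\cite{Fadili} is not addressed here.

\end{document}
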